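# SPARSE SPIKE DECONVOLUTION WITH EXPONENTIALLY MANY SUPPORTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When the $l_1$ penalty of a sparse spike deconvolution is lowered, one expects reflectors to appear one after the other. This paper proves that for every nonzero, finitely supported wavelet with two vanishing moments, and for $N$ large, some data drive the solution on $N$ samples through at least $2^{cN}$ different supports. The constant $c>0$ depends only on the wavelet. A large minimum scale $\Delta$ does not prevent this: for any reflectivity with at least two spikes, a suitable and arbitrarily small noise produces a number of supports exponential in $\Delta$. One vanishing moment is not enough, since the Haar wavelet never gives more than $(N+1)^6$ supports.

## 1. REFLECTORS IN SEISMIC INVERSION

A seismic trace is commonly modelled as

$$Y=\psi\star R+W, \tag{1}$$

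where $\psi$ is a known wavelet, $W$ is a noise, and the support of the reflectivity $R$ marks the interfaces between geological layers. Following Claerbout and Muir [2] and Santosa and Symes [13], $R$ is estimated by

$$R_\gamma=\arg\min_{f\in\mathbb R^N}\ \tfrac12\|Y-\mathbf Df\|_2^2+\gamma\|f\|_1 ,\qquad \mathbf Df=\sum_{i=1}^Nf_i\,\psi(\cdot-i). \tag{2}$$

Throughout, $\psi$ is a nonzero, real, finitely supported sequence on $\mathbb Z$, and the convolution is not truncated. Then $\mathbf D$ is injective and $R_\gamma$ is unique.

Dossal and Mallat [3] call *minimum scale* the smallest distance $\Delta$ between two spikes of $R$. They show that $R_\gamma$ has no false reflector if $\Delta$ is large and $\gamma$ exceeds a multiple of $\|W\|_\infty$. In their Figure 1 they also observe that the support of $R_\gamma$ grows as $\gamma$ decreases. If this always held, an interpreter tuning $\gamma$ would choose among at most $N+1$ sets of reflectors. We ask how many there can be for a fixed wavelet.

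Efron, Hastie, Johnstone and Tibshirani [6] and Duan et al. [4] give sufficient conditions for nested supports, such as diagonal dominance of $(\mathbf D^T\mathbf D)^{-1}$. Duval and Peyré [5] describe the support on thin grids when $\gamma$ and $\|W\|/\gamma$ are small.

On the negative side, Gärtner, Jaggi and Maria [8] found exponentially long regularization paths for support vector machines. Mairal and Yu [11] reached the maximal number $(3^N+1)/2$ of sign patterns for $l_1$ penalized least squares, and Sharma [15] gave a version with polynomial bit size. These constructions design the dictionary together with the data, and in [11] each new column is much smaller than the previous ones. Li and Singer [10] showed that a small independent perturbation of the matrix entries makes the path polynomial with high probability. None of these results decides the case of a convolution, where the columns are translates of one prescribed vector and only $Y$ can be chosen.

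We prove that the worst case is exponential for *every* $\psi$ with two vanishing moments:

$$\sum_z\psi(z)=\sum_z z\,\psi(z)=0. \tag{3}$$

This includes the discrete Ricker wavelet $(-1,2,-1)$, its convolution with any nonzero finite filter, and all Daubechies high-pass filters other than Haar. The homotopy algorithm [6, 12], which visits the supports in turn, therefore takes exponential time in the worst case for each of them.

Section 2 builds a chain of switches on the infinite line. As in the cube of Klee and Minty [9], each switch doubles the number of states. Section 3 proves the lower bound and relates it to the minimum scale. Section 4 shows that (3) cannot be weakened to one vanishing moment.

## 2. SWITCHING WITHOUT BOUNDARIES

We first work on all of $\mathbb Z$, assuming (3). Let $K=\psi\star\bar\psi$ with $\bar\psi(z)=\psi(-z)$, so that $\hat K=|\hat\psi|^2$. The letter $C$ denotes large constants that depend only on $\psi$.

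The first vanishing moment will cancel the direct effect of $\gamma$ on a sublattice $Q\mathbb Z$. The second makes $K$ behave like an elastic beam, in which holding one point fixed reverses the effect of one end on the other. The main difficulty is that every other zero of $\hat\psi$ also transmits over long distances.

The numbers $e^{i\omega}$ with $\omega$ real and $\hat\psi(\omega)=0$ generate a finitely generated group. Let $Q/2$ be the order of its torsion subgroup. Let $\zeta_j=e^{i\theta_j}$, $1\le j\le\nu$, be the distinct values of $e^{iQ\omega}$ at these zeros, with $\zeta_1=1$. They generate a torsion-free group.

Let $r_j$ be the largest multiplicity of a zero $\omega$ with $e^{iQ\omega}=\zeta_j$, and let $\nu'$ be the number of $j$ with $r_j\ge2$. By (3), $r_1\ge2$. Define a real sequence $a$, with $a_0=1$ and $d\ge\nu+\nu'$, by

$$\sum_{l=0}^da_lX^l=\prod_{j=1}^\nu(1-\zeta_jX)^{r_j}.$$

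The sequence $\varphi$ below is a discrete analogue of Schoenberg's cardinal spline [14].

**Lemma 1.** *(i) There are $Q$-periodic real sequences $s$ and $u$ with $|s|=1$ and $K\star u=s$, such that $s=1$ and $u=0$ on $Q\mathbb Z$.*

*(ii) There are real, even, exponentially decreasing sequences $\varphi,m,\beta$ such that $B=\hat\beta$ is positive and*

$$\hat m=|\hat a|^2/B,\qquad\varphi(Qz)=\delta_0(z),\qquad K\star\varphi=\sum_zm(z)\,\delta_{Qz}.$$

*Proof.* (i) Let $s=1$ on $[0,Q/2)$ and $s=-1$ on $[Q/2,Q)$. The frequencies of $s$ satisfy $e^{i\omega Q/2}=-1$. By the definition of $Q$, none is a zero of $\hat\psi$. Hence $K\star u=s$ has a $Q$-periodic solution. Since $K$ annihilates constants, we may subtract $u(0)$.

(ii) The $2\pi$-periodic meromorphic function

$$F(\theta)=\frac1Q\sum_{l=0}^{Q-1}\hat K\Big(\frac{\theta+2\pi l}Q\Big)^{-1}$$

is a sum of positive terms on the real line. Its real poles are therefore the $\theta_j$, with orders exactly $2r_j$. So $B=|\hat a|^2F$ is real analytic and positive.

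Put $\hat m=1/F$ and $\hat\varphi(\omega)=\hat m(Q\omega)/\hat K(\omega)$. The function $\hat\varphi$ is meromorphic and bounded by $Q$ on the real line, hence real analytic. Analyticity gives the exponential decay. The Fourier transform of $z\mapsto\varphi(Qz)$ is $\hat mF=1$, and that of $K\star\varphi$ is $\hat m(Q\omega)$. ∎

Let $\mathcal V$ be the space of real sequences $w$ with $\sum_la_lw(z+l)=0$ for all $z$. Its complexification is spanned by the sequences $z^l\zeta_j^z$ with $l<r_j$. The values at any $d$ consecutive points are coordinates on $\mathcal V$.

Take integers $\ell,\ell'>d$ and $k\le d$. Let $\mathcal S_k$ be the space of pairs $v=(v_-,v_+)\in\mathcal V^2$ that agree at $0,-1,\dots,-k+1$. We identify $v$ with the sequence equal to $v_-$ on $(-\ell,0]$, to $v_+$ on $(0,\ell']$, and to zero elsewhere. We use the inner product

$$(v,v')=\ell^{-1}\langle\beta\star v,v'\rangle .$$

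Through it, the following linear forms are identified with vectors of $\mathcal S_k$:

$$e^-(v)=v_-(-\ell),\qquad e^+(v)=v_+(\ell'),\qquad e^0(v)=\ell\,(v_--v_+)(-k).$$

The number $(e^+,e^-)$ measures the transmission between the two ends. The next lemma says that one more matching condition can reverse its sign.

**Lemma 2.** *There are $k<d$ and a sequence of pairs $\ell,\ell'\to\infty$ along which $\|v\|_\infty^2\le C(v,v)$ on $\mathcal S_k$, and*

$$\begin{pmatrix}-(e^+,e^-)&(e^+,e^0)\\-(e^0,e^-)&(e^0,e^0)\end{pmatrix}\longrightarrow A,\qquad\text{with}\quad A_{11}\det A<0,\quad A_{21}\ne0 .$$

*Proof.* Let $\mathbb T$ be the closure of $\{(\zeta_j^z)_j:z\in\mathbb Z\}$ in $\mathbb C^\nu$. Its dual group is the group generated by the $\zeta_j$, which is torsion-free. So $\mathbb T$ is a connected torus, possibly a point, and its $\nu$ coordinates are distinct characters.

The orbit visits every nonempty open subset of $\mathbb T$ with bounded gaps. Given $\xi,\eta\in\mathbb T$, we can therefore let $\ell,\ell'\to\infty$ with

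$$\ell'/\ell\to1,\qquad\zeta_j^{-\ell}\to\xi_j,\qquad\zeta_j^{\ell'}\to\eta_j .$$

*The limit spaces.* We complexify, which does not change inner products of real forms. Write

$$v_\pm(z)=\sum_j\zeta_j^zP_j^\pm(z/\ell),\qquad\deg P_j^\pm<r_j .$$

The polynomials range over a fixed finite-dimensional space, in which all limits are taken. Let $P_j$ equal $P_j^-$ on $[-1,0]$ and $P_j^+$ on $(0,1]$. Since $\beta$ decreases exponentially, the end points and the junction contribute $O(1/\ell)$ to $(v,v)$. Terms with two different frequencies tend to zero by Abel summation. Thus

$$(v,v)\to\sum_jB(\theta_j)\int_{-1}^1|P_j|^2,\qquad e^-\to\sum_j\xi_jP_j(-1),\qquad e^+\to\sum_j\eta_jP_j(1).$$

The limit form is positive definite, which gives the bound on $\|v\|_\infty$.

For a polynomial $p=\sum p_lX^l$, put $[p](v)=\sum_lp_l(v_--v_+)(-l)$. With $D_j=P_j^--P_j^+$, Taylor's formula gives

$$[p](v)=\sum_jp(\bar\zeta_j)D_j(0)-\frac1\ell\sum_j\bar\zeta_j\,p'(\bar\zeta_j)D_j'(0)+O(\ell^{-2}).$$

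Let $p_*=\prod_j(X-\bar\zeta_j)$, which has simple roots. Define $L_l=[X^l]$ for $0\le l<\nu$, and $L_{\nu+l}=\ell\,[X^lp_*]$ for $0\le l<\nu'$. Then $\mathcal S_k$ is the common kernel of $L_0,\dots,L_{k-1}$, and $e^0=L_k$ on $\mathcal S_k$ when $\nu\le k<\nu+\nu'$. Moreover

$$L_l\to\sum_j\bar\zeta_j^{\,l}D_j(0),\qquad L_{\nu+l}\to-\sum_{j:\,r_j\ge2}\bar\zeta_j^{\,l+1}p_*'(\bar\zeta_j)D_j'(0).$$

By Vandermonde's determinant, these $\nu+\nu'$ limits are linearly independent. Hence the spaces $\mathcal S_k$ converge, so do the inner products of our forms, and $(e^0,e^0)$ has a positive limit. In the limit, $\mathcal S_\nu$ is the space where every $P_j$ is continuous, and $\mathcal S_{\nu+\nu'}$ is the space where every $P_j$ is $C^1$.

Let $\Gamma_k(\xi,\eta)\in\mathbb R$ be the limit of $(e^+,e^-)$ on $\mathcal S_k$, for $\nu\le k\le\nu+\nu'$. Since $\mathcal S_{k+1}$ is the kernel of $e^0$ in $\mathcal S_k$,

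$$A_{11}=-\Gamma_k,\qquad\det A=-A_{22}\Gamma_{k+1},\qquad A_{22}>0 .$$

It suffices to find $k,\xi,\eta$ with $\Gamma_k\Gamma_{k+1}<0$. Indeed $A_{21}=0$ would give $\Gamma_k=\Gamma_{k+1}$.

*Computation of $\Gamma_k$.* We use a classical property of Müntz–Legendre polynomials [1]. On the span in $L^2[0,1]$ of finitely many distinct powers $t^\lambda$, $\lambda\ge0$, evaluation at $1$ has squared norm $\sum(2\lambda+1)$.

Consider piecewise polynomials of degree less than $r$ in $L^2[-1,1]$, with a knot at $0$, and split them into even and odd parts. The inner product of the evaluations at $1$ and $-1$ is half the difference of the two corresponding sums.

- For continuous functions, the even part uses all exponents below $r$ and the odd part omits $0$. The inner product is $1/2$.
- For $C^1$ functions with $r\ge2$, the even part omits $1$ and the odd part omits $0$. The inner product is $(1-3)/2=-1$.

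On the limit of $\mathcal S_\nu$, let $E_j^\pm=\sqrt{B(\theta_j)}\,P_j(\pm1)$. For $r_j\ge2$, let $U_j$ be the jump of $P_j'$ at $0$, normalized to unit norm. Forms with different $j$ are orthogonal. The two values above give

$$(E_j^+,E_j^-)=\tfrac12,\qquad(E_j^+,U_j)(U_j,E_j^-)=\tfrac32 .$$

The form $U_j$ is invariant under $t\mapsto-t$. With a suitable choice of its sign, $(E_j^\pm,U_j)=\sqrt{3/2}$.

Restricting to $\mathcal S_k$ removes the projection onto the span of the limits of $L_\nu,\dots,L_{k-1}$, which are combinations of the $U_j$. With $\tilde\xi_j=\xi_j/\sqrt{B(\theta_j)}$ and $\tilde\eta_j=\eta_j/\sqrt{B(\theta_j)}$, we obtain

$$\Gamma_k(\xi,\eta)=\big\langle(\tfrac12\mathrm{Id}-\tfrac32\Pi_k)\tilde\eta,\tilde\xi\big\rangle_{\mathbb C^\nu}. \tag{4}$$

Here $\Pi_k$ is an orthogonal projector of rank $k-\nu$, independent of $\xi,\eta$. The last one, $\Pi_{\nu+\nu'}$, projects onto the coordinates with $r_j\ge2$.

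*A change of sign.* The matrix in (4) is invertible, so each $\Gamma_k$ is a nonzero trigonometric polynomial on the connected torus $\mathbb T^2$. There is thus a dense open set $\mathcal O$ on which none of them vanishes.

Suppose that $\Gamma_k\Gamma_{k+1}\ge0$ everywhere, for all $k$. At each point of $\mathcal O$ the $\Gamma_k$ then have a common sign. Because $\zeta_1=1$ and $r_1\ge2$, the mean of $\Gamma_\nu$ is $1/(2B(0))$ and the mean of $\Gamma_{\nu+\nu'}$ is $-1/B(0)$. So both signs occur.

By connectedness, some point $(\xi^0,\eta^0)$ lies in the closures of both $\{\Gamma_\nu>0\}$ and $\{\Gamma_\nu<0\}$. Since $\Gamma_\nu(\chi\xi,\chi\eta)=\Gamma_\nu(\xi,\eta)$, the same holds for $(\chi\xi^0,\chi\eta^0)$ for every $\chi\in\mathbb T$. By the density of $\mathcal O$, every $\Gamma_k$ vanishes at all these points.

However, if the unit vector $\mathbf n$ spans the range of $\Pi_{\nu+1}$, then

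$$\Gamma_\nu-\Gamma_{\nu+1}=\tfrac32\langle\tilde\eta,\mathbf n\rangle\langle\mathbf n,\tilde\xi\rangle .$$

At $(\chi\xi^0,\chi\eta^0)$ this is a product of two nonzero trigonometric polynomials in $\chi$. It cannot vanish identically on a connected torus, which is a contradiction. ∎

We now place copies of $\mathcal S_k$ end to end. Each copy carries one switch.

**Lemma 3.** *For every $n\ge1$ there are disjoint sets $T,\Omega\subset Q\mathbb Z\setminus\{0\}$, with $|T|=n$ and $T\subset[0,Cn]$, and a sequence $b$ vanishing on $\Omega\cup T\cup\{0\}$, with the following property. For each $J\subset T$ there is a sequence $H_J$ such that $|H_J(z)|\le e^{Cn-|z|/C}$ and*

- *$H_J=0$ on $\Omega$;*
- *$K\star H_J=b$ outside $\Omega\cup T\cup\{0\}$;*
- *$H_J\ge1$ and $K\star H_J=0$ on $J$;*
- *$H_J=0$ and $K\star H_J\ge1$ on $T\setminus J$.*

*Proof.* Take $k,\ell,\ell'$ from Lemma 2. Put $p_i=i(\ell+\ell')$ and $q_i=p_{i-1}+\ell$. Translation by $q_i$ places a copy of $\mathcal S_k$ on the cell $(p_{i-1},p_i]$. For sequences $v,v'$ whose pieces $v_i,v_i'$ belong to these copies,

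$$\ell^{-1}\langle\beta\star v,v'\rangle=\sum_i\big((v+Ev)_i,v_i'\big).$$

The block matrix $E$ has zero diagonal. The decay of $\beta$ and the bound on $\|v\|_\infty$ give $\|E_{ii'}\|\le C\ell^{-1}e^{-\ell(|i-i'|-1)/C}$. For each fixed $\sigma\in(0,1)$, it follows that

$$\sup_i\sum_{i'}\sigma^{-|i-i'|}\|E_{ii'}\|\longrightarrow0\qquad(\ell\to\infty). \tag{5}$$

This norm is submultiplicative, so (5) also holds for $(\mathrm{Id}+E)^{-1}-\mathrm{Id}$. Given finitely supported real sequences $\alpha$ and $t$, define

$$v=(\mathrm{Id}+E)^{-1}\big(\alpha_ie^+-\alpha_{i-1}e^-+t_ie^0\big)_i,\qquad y=\ell^{-1}\beta\star v . \tag{6}$$

Both decrease exponentially. For every $v'\in\mathcal S_k$ placed on cell $i$,

$$\langle y,v'\rangle=\alpha_ie^+(v')-\alpha_{i-1}e^-(v')+t_ie^0(v'). \tag{7}$$

*A sequence $x$ with prescribed values.* Apply (7) to the restrictions of $w\in\mathcal V$ to the cells, and sum. This gives

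$$\sum_{z\le p_i}y(z)w(z)=\alpha_iw(p_i). \tag{8}$$

Letting $i\to\infty$ shows that $y$ is orthogonal to $\mathcal V$. So $\hat y/\hat a$ is real analytic, and $y=a\star x$ for an exponentially decreasing $x$.

Call $\{p-d+1,\dots,p\}$ the *window* of $p$. For $z$ in this window let

$$M_{p,z}(w)=\sum_{l=0}^{p-z}a_lw(z+l).$$

These forms are obtained from the evaluations on the window by a triangular matrix with unit diagonal. They are therefore a basis of the dual of $\mathcal V$. Exchanging sums gives, for $w\in\mathcal V$,

$$\sum_{z\le p}y(z)w(z)=\sum_{z=p-d+1}^px(z)M_{p,z}(w). \tag{9}$$

By (8) and (9), $x(p_i)=\alpha_i$ and $x$ vanishes on the rest of the window of $p_i$.

Next let $w\in\mathcal V$ vanish at $q_i,\dots,q_i-k+1$. Apply (7) to the pair $(w,0)$ on cell $i$, and add (8) at $p_{i-1}$. We get

$$\sum_{z\le q_i}y(z)w(z)=\ell t_i\,w(q_i-k).$$

By (9), $x(q_i-k)=\ell t_i$, and $x$ vanishes at the points of the window of $q_i$ to the left of $q_i-k$.

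*The values of $m\star x$.* Since $\hat m=|\hat a|^2/B$,

$$m\star x(z)=\ell^{-1}\sum_la_lv(z+l).$$

This vanishes outside the windows of the $p_i$ and $q_i$. In the window of such a point $p$ it equals $\ell^{-1}M_{p,z}(w_--w_+)$, where $w_-,w_+\in\mathcal V$ are the pieces of $v$ on the left and right of $p$. So $m\star x$ also vanishes at $q_i,\dots,q_i-k+1$, and

$$Z_i:=\begin{pmatrix}\ell\;m\star x(p_i)\\ \ell^2\,m\star x(q_i-k)\end{pmatrix}=\begin{pmatrix}e^+(v_i)-e^-(v_{i+1})\\ e^0(v_i)\end{pmatrix}. \tag{10}$$

*Setting the switches.* Put $(\alpha_{i-1},t_i)^T=\sigma^iX_i$ for $1\le i\le n$, and let all other $\alpha_i$ and $t_i$ be zero. If $E$ were zero, (6) and (10) would express $\sigma^{-i}Z_i$ as the matrix of Lemma 2 applied to $X_i$, plus bounded matrices applied to $\sigma X_{i+1}$ and $\sigma^2X_{i+2}$. With (5), we obtain

$$\sigma^{-i}Z_i=AX_i+(\mathcal EX)_i,\qquad1\le i\le n .$$

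The norm of $\mathcal E$ on $l_\infty$ can be made as small as we wish, uniformly in $n$, by choosing first $\sigma$ small and then $\ell$ large.

Let $\tau=\operatorname{sign}(A_{11}A_{21})$ and $J\subset\{1,\dots,n\}$. We solve the linear system

$$\sigma^{-i}Z_i=(\tau,\mu_i)^T,\qquad\mu_i=0\ \text{ for }i\in J,\qquad X_{i,2}=0\ \text{ for }i\notin J .$$

If $\mathcal E=0$, it splits into invertible $2\times2$ systems of two types, whose solutions satisfy

$$X_{i,2}=-\frac{\tau A_{21}}{\det A}>0\quad(i\in J),\qquad\mu_i=\frac{\tau A_{21}}{A_{11}}>0\quad(i\notin J).$$

Both inequalities hold because $A_{11}\det A<0$. By a Neumann series, we can fix $\sigma,\ell,\ell'$, independently of $n$ and $J$, so that the true system has a solution with $\|X\|_\infty\le C$ in which these quantities exceed a constant $c_0>0$.

Identify $\{1,\dots,n\}$ with $T=\{Q(q_i-k):1\le i\le n\}$, and set

$$H_J=c_0^{-1}\ell^2\sigma^{-n}\sum_zx(z)\,\varphi(\cdot-Qz).$$

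By Lemma 1, up to the factor in front, $H_J(Qz)$ is $x(z)$ and $K\star H_J(Qz)$ is $m\star x(z)$. Also $K\star H_J=0$ outside $Q\mathbb Z$.

Let $\Omega/Q$ consist of all points of the windows of the $p_i$ and $q_i$, except for

- the points $p_0=0,p_1,\dots,p_n$,
- the points $q_i-k$ with $1\le i\le n$,
- the points $q_i,\dots,q_i-k+1$ with $i\in\mathbb Z$.

Let $b(Qp_i)=c_0^{-1}\ell\sigma^{i-n}\tau$ for $1\le i\le n$, and $b=0$ elsewhere. The four required properties are the ones just established.

Finally, the linear map $(\alpha,t)\mapsto x$ commutes with translation by one cell. Hence $|x(z)|\le C\sum_{i=0}^ne^{-|z-p_i|/C}$, which gives the bound on $H_J$. ∎

## 3. SPARSE SPIKE DECONVOLUTION OF A FINITE TRACE

We return to (2). Let $G=\mathbf D^T\mathbf D$, so that $G_{ij}=K(i-j)$. The solution depends on $Y$ only through $h=\mathbf D^TY$, which can be any vector of $\mathbb R^N$. By the usual optimality conditions (see Fuchs [7]), $f=R_\gamma$ if and only if the residual $\rho=h-Gf$ satisfies

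$$\|\rho\|_\infty\le\gamma,\qquad\rho_i=\gamma\operatorname{sign}f_i\quad\text{whenever }f_i\ne0 . \tag{11}$$

Let $f,f'$ be the solutions for $(h,\gamma)$ and $(h',\gamma')$. Subtracting the conditions (11) and taking the inner product with $f-f'$ gives

$$\|f-f'\|_2\le\|G^{-1}\|\,\big(\|h-h'\|_2+\sqrt N\,|\gamma-\gamma'|\big). \tag{12}$$

Moreover $\|G^{-1}\|\le N^C$ for $N\ge2$. Indeed $|\hat f|^2\le N\|f\|_2^2$, so at most half of the energy of $f$ lies within $1/(CN)$ of the zeros of $\hat K$, and elsewhere $\hat K\ge N^{-C}$. The same bound holds for the principal submatrices of $G$.

**Theorem 1.** *Let $\psi\ne0$ be finitely supported and satisfy (3). There are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $0<\delta<1$, there are data $Y$ for which $R_\gamma$ has at least $2^{cN}$ different supports as $\gamma$ ranges over $[1-\delta,1+\delta]$.*

*Proof.* Translate $\{1,\dots,N\}$ to an interval $I$ containing the integers of $[-N/3,N/3]$. Apply Lemma 3 with $n=\lceil cN\rceil$, where $c$ is small enough that $T\subset[0,N/4]$. Let

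$$\Omega'=(\Omega\cap I)\cup\{z\in I\cap Q\mathbb Z:|z|>N/4\}.$$

*The boundary.* Let $u_I$ be supported in $I\setminus Q\mathbb Z$ and solve $K\star u_I=s$ on that set. Then $\|u_I\|_\infty\le N^C$. The sequence $u_I-u$ vanishes on $Q\mathbb Z$, which carries $K\star\varphi$. So for $z\in I\cap Q\mathbb Z$,

$$\sum_{z'}\varphi(z'-z)\,(K\star u_I-s)(z')=\langle K\star\varphi(\cdot-z),\,u_I-u\rangle=0 .$$

Among the terms with $z'\in I$, only $z'=z$ can be nonzero. The decay of $\varphi$ therefore gives

$$|K\star u_I-s|\le N^Ce^{-N/C}\quad\text{on }I\setminus\Omega' . \tag{13}$$

*The data.* Let $s'=s$, except that $s'(0)=-1$. This one reversed sign is where $\gamma$ enters the chain of switches. Let $f^0=s'$ on $I\setminus(\Omega'\cup T)$ and $f^0=0$ elsewhere. For a small $\varepsilon>0$, choose $Y$ such that

$$h=Gf^0+(s'+\varepsilon b)\,1_{I\setminus\Omega'} .$$

These data do not depend on $J$. For each $J\subset T$, put

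$$\gamma_J=1+\tfrac\varepsilon2K\star H_J(0),\qquad f^J=f^0-(\gamma_J-1)u_I+\varepsilon H_J1_{[-N/4,N/4]} .$$

By (13) and the decay of $H_J$, the residual $h-Gf^J$ equals

$$\rho^J=s'+\varepsilon b+(\gamma_J-1)s-\varepsilon K\star H_J$$

on $I\setminus\Omega'$, up to an error of at most $\varepsilon N^Ce^{Cn-N/C}$. If $\varepsilon$ is small enough, then for every $J$ we have $|\gamma_J-1|<\delta$, and Lemma 3 gives the following.

- On $I\setminus(\Omega'\cup T)$, the sign of $f^J$ is $s'$ and $\rho^J=\gamma_Js'$. At $z=0$ this is the identity $-1+(\gamma_J-1)-2(\gamma_J-1)=-\gamma_J$.
- On $J$, $f^J\ge\varepsilon$ and $\rho^J=\gamma_J$.
- On $T\setminus J$, $f^J=0$ and $0\le\rho^J\le\gamma_J-\varepsilon$.
- On $\Omega'$, $f^J=0$ and $|h-Gf^J|<\gamma_J$.

By (11), $f^J$ is the exact solution at $\gamma_J$ for a vector $h'$ with $\|h-h'\|_\infty\le\varepsilon N^Ce^{Cn-N/C}$. Take $c$ small and $N$ large. By (12), $R_{\gamma_J}$ and its residual then differ from $f^J$ and $\rho^J$ by less than $\varepsilon/2$ on $T$.

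Hence $R_{\gamma_J}>0$ on $J$. On $T\setminus J$ its residual has modulus less than $\gamma_J$, so $R_{\gamma_J}=0$ there. The support of $R_{\gamma_J}$ thus meets $T$ exactly in $J$, for each of the $2^n$ sets $J$. ∎

The last inequalities are strict. Each set $J$ is therefore seen on an open interval of $\gamma$, and the conclusion holds for an open set of data. The constant $c$ is not explicit, and the data are tuned with an accuracy exponential in $N$, so this is a worst-case statement.

The proof also applies when $\hat\psi$ has a multiple zero at any rational multiple $\omega_0$ of $\pi$ instead of $0$. We still have $r_1\ge2$, and in Lemma 1 we subtract $u(0)\cos(\omega_0z)$. This covers low-pass filters such as $(1,2,1)$.

We now consider the model (1) with a large minimum scale. Choose $L$ such that $K(z)=0$ for $|z|>L$, and put $\Lambda=\max_{z\ne0}|K(z)|/K(0)<1$. Part (i) below is an elementary variant of the result of [3], and gives a regime in which supports do grow. Part (ii) shows what can happen for smaller $\gamma$.

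**Theorem 2.** *Let $\psi$ be as in Theorem 1. There are $c'>0$ and $\Delta_0$ with the following properties. Let $R\in\mathbb R^N$ have at least two spikes, support $S$ and minimum scale $\Delta\ge\Delta_0$.*

*(i) For any noise $W$ and for $\gamma\ge\frac{1+\Lambda}{1-\Lambda}\|\psi\|_1\|W\|_\infty$, the support of $R_\gamma$ lies in $S$ and can only grow as $\gamma$ decreases.*

*(ii) There are noises $W$, with $\|W\|_\infty$ arbitrarily small, for which $R_\gamma$ has at least $2^{c'\Delta}$ different supports as $\gamma$ varies.*

*Proof.* (i) Take $\Delta_0>2L$. Then $G$ is diagonal on $S$. The minimizer $f$ among vectors supported in $S$ is a soft thresholding of $h$, so its support grows as $\gamma$ decreases. Each $j\notin S$ is within distance $L$ of at most one $i\in S$, and $K(0)(f_i-R_i)=(\mathbf D^TW)_i-\rho_i$. Therefore

$$|\rho_j|\le(1+\Lambda)\|\psi\|_1\|W\|_\infty+\Lambda\gamma\le\gamma ,$$

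and $f=R_\gamma$ by (11).

(ii) For $\Delta_0$ large, there is an interval $I$ between two consecutive spikes, at distance more than $L$ from $S$, with at least $\Delta/2\ge N_0$ points. Let $h^I$ be the vector $h$ given by Theorem 1 on $I$, extended by zero. The parameter $\delta$ is chosen below.

For $\lambda>0$, let $f_\gamma$ be the minimizer for $h=GR+\lambda h^I$ among vectors supported in $I\cup S$. The problems on $I$ and on $S$ decouple. By homogeneity, $f_\gamma$ has at least $2^{c\Delta/2}$ supports for $|\gamma-\lambda|\le\lambda\delta$. Also $f_\lambda-R=O(\lambda)$ as $\lambda\to0$, by (11) on $I\cup S$.

Let $h'=\lambda h^I$ on $I\cup S$ and $h'=G(f_\lambda-R)$ elsewhere. Take $W=\mathbf DG^{-1}h'$, so that $\mathbf D^TY=GR+h'$. Outside $I\cup S$, the residual of $f_\gamma$ is $G(f_\lambda-f_\gamma)$. By (12), its modulus is at most $\|G\|\|G^{-1}\|\sqrt N\lambda\delta$.

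Choose $\delta$, depending only on $G$, so that this bound is less than $\lambda(1-\delta)$. Then $f_\gamma=R_\gamma$ for $|\gamma-\lambda|\le\lambda\delta$. Since $W=O(\lambda)$, it remains to take $\lambda$ small. ∎

## 4. POLYNOMIAL BOUND FOR THE HAAR WAVELET

The Haar wavelet has zero mean, so the cancellation of Lemma 1(i) is available for it. This does not suffice to produce exponentially many supports.

**Theorem 3.** *If $\psi=\delta_0-\delta_1$, then for all data $Y$ the solution $R_\gamma$ has at most $(N+1)^6$ different sign vectors as $\gamma$ ranges over $(0,\infty)$.*

*Proof.* Here $(Gf)_k=2f_k-f_{k-1}-f_{k+1}$, with $f_0=f_{N+1}=0$. Fix a sign vector $s\in\{-1,0,1\}^N$ that occurs. Let $f(\gamma)$ vanish outside the support of $s$ and satisfy $\rho=\gamma s$ on it. Both $f$ and $\rho$ are affine in $\gamma$.

By (11), $s$ is the sign of $R_\gamma$ exactly on the interval defined by

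$$s_kf_k(\gamma)>0\quad(s_k\ne0),\qquad\gamma-\tau\rho_k(\gamma)\ge0\quad(s_k=0,\ \tau=\pm1).$$

An end point $\gamma_0\in(0,\infty)$ of this interval is a zero of one of these affine functions that does not vanish identically. Fix such a function, with its index $k$ and its sign $\tau$, where $\tau=s_k$ if $s_k\ne0$.

Let $i<k<j$ be the nearest indices at which $s$ vanishes, counting $0$ and $N+1$. Let $v$ be the integer sequence that vanishes outside $(i,j)$, is affine on $[i,k]$ and on $[k,j]$, and has $v_k=(k-i)(j-k)$. Since $f_i=f_j=0$, summation by parts gives $\langle v,Gf\rangle=(j-i)f_k$. Hence

$$\langle v,h\rangle-q\gamma=v_k(\rho_k-\tau\gamma)+(j-i)f_k,\qquad q=\tau v_k+\sum_{l\ne k}s_lv_l\in\mathbb Z .$$

One of the two terms on the right is identically zero. The other is a nonzero multiple of the affine function we fixed. So $q\ne0$ and

$$\gamma_0=\frac{|\langle v,h\rangle|}{|q|},\qquad1\le|q|\le\sum_lv_l\le\frac{(N+1)^3}8 .$$

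The numerator depends only on $(i,k,j)$, and there are at most $(N+1)^3/6$ such triples. All sign vectors together thus have at most $(N+1)^6/48$ end points. Their intervals partition $(0,\infty)$, so there are at most $(N+1)^6/24+1\le(N+1)^6$ of them. ∎

Among finitely supported wavelets, two is therefore the least number of vanishing moments that forces an exponential worst case. We have not classified the wavelets with exactly one vanishing moment. Nor does the proof cover wavelets of infinite support, such as the band-limited example of [3].
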